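\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bthe}{\boldsymbol{\theta}}
\newcommand{\wbthe}{\widehat{\bthe}}
\newcommand{\wkappa}{\widehat{\kappa}}
\newcommand{\itD}{\mathcal{D}}
\newcommand{\itF}{\mathcal{F}}
\newcommand{\itG}{\mathcal{G}}
\newcommand{\itM}{\mathcal{M}}
\newcommand{\itV}{\mathcal{V}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\trasp}{^{\mathrm{T}}}
\newcommand{\convpp}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\Nb}{N_{[\;]}}
\newcommand{\etal}{\textsl{et al.}}

\begin{document}

\title{A short proof of the convergence rates of robust monotone spline estimators in generalized partly linear models}
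\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the convergence rates obtained by Boente, Rodriguez and Vena for robust spline estimators in an isotonic generalized partly linear model. The original argument rests on the maximal inequality for bracketing entropy, whose usual proof combines chaining with adaptive truncation. We chain along increasing lower brackets instead. All links but the first are then non--negative, so their lower tails are sub--Gaussian and the truncation becomes unnecessary. Under the same assumptions, the rates hold almost surely, and one of them improves by a factor $\sqrt{\log n}$. We also examine the spline approximation bound that the original proof quotes. We prove it for smoothness $r\le 3$, and for all $r$ when the monotone component has a positive derivative. For $r\ge4$, an example shows that this bound, and the original statement with it, can fail.
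\end{abstract}

\section{Introduction}\label{intro}

Generalized partly linear models let one covariate act on the response through an unspecified curve, while the others act linearly. We observe independent copies $(y_i,\bx_i,t_i)$, $1\le i\le n$, of a vector $(y,\bx,t)\in\real\times\real^p\times[0,1]$ such that
\begin{equation}\label{eq:model}
\esp\left(y\,|\,\bx,t\right)=H\left(\bx\trasp\bbe_0+\eta_0(t)\right).
\end{equation}
Here $H$ is known, whereas $\bbe_0\in\real^p$ and the non--decreasing function $\eta_0$ are to be estimated. The conditional law of $y$ may also involve a real nuisance parameter $\kappa_0$, such as a scale or a shape.

Splines with ordered coefficients were used for likelihood estimation under monotonicity by Lu \etal\ (2007) and Lu (2010), and for $M$--estimation with known scale by Du \etal\ (2013). Boente \etal\ (2018) combined them with a bounded loss and a preliminary estimator of $\kappa_0$. After establishing consistency, they obtained rates of convergence in their Theorem 3.2, which is the subject of this paper. Related rates for additive models were given by Boente and Mart\'{\i}nez (2021).

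The proof in Boente \etal\ (2018) verifies the hypotheses of two results of van der Vaart and Wellner (1996): the general rate theorem for sieves (Theorem 3.4.1) and the bracketing maximal inequality (Lemma 3.4.2). Most of the difficulty lies in the second one. The links of a bracketing chain are small in $L_2$ but not uniformly, so Bernstein's inequality does not control them well enough. The usual remedy is the adaptive truncation of Bass (1985) and Ossiander (1987), which stops the chain at a level depending on the function and on the sample point. Streamlined treatments of bracketing can be found in Pollard (2002) and van de Geer and Lederer (2013).

Our observation is that this remedy can be dispensed with. A minimizer of the empirical loss is misled only when empirical means are too small, so one tail suffices, as in Shen and Wong (1994). If each function is approximated from below by the running maximum of its lower brackets, the links after the first are non--negative. The lower tail of a non--negative variable is sub--Gaussian, with a constant that depends only on its second moment (see Maurer, 2003). One union bound therefore controls the whole chain, and the rate follows by solving a quadratic inequality. The only probabilistic tools are Markov's inequality and the Borel--Cantelli lemma. Chaining, nested brackets and the lower tail bound are classical, and so is the passage from a local deviation bound to a rate, which van der Laan (2026) reviews. What we have not found in the literature is the use of non--negative links to remove the truncation.

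Section \ref{proposal} recalls the estimators and Section \ref{consistency} states the results, which are discussed in Section \ref{comments}. Appendix A proves the theorems; the entire argument for the rates is in Sections \ref{sec:lemma} and \ref{sec:proofrate}. Appendix B deals with a separate matter, the deterministic approximation bound that Boente \etal\ (2018) quote from elsewhere, which turns out to need a correction.

\section{The robust estimators}\label{proposal}

Fix an order $\ell\ge2$ and knots $0=\tau_1=\dots=\tau_\ell<\tau_{\ell+1}<\dots<\tau_{k_n+1}=\dots=\tau_{k_n+\ell}=1$, with largest spacing $h_n$. Let $B_1,\dots,B_{k_n}$ be the corresponding $B$--splines, normalized to add up to one, and
$$\itM_n=\Big\{\sum_{j=1}^{k_n}\lambda_jB_j:\ \lambda_1\le\dots\le\lambda_{k_n}\Big\}.$$
The elements of $\itM_n$ are non--decreasing. Write $P$ for the law of $(y,\bx,t)$ and $P_n$ for the empirical measure. Given a loss $\rho$ and a weight $w$, define for $\bthe=(\bbe,g)$
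$$V_{\bthe,a}(y,\bx,t)=\rho\left(y,\bx\trasp\bbe+g(t),a\right)w(\bx),\qquad L_n(\bthe,a)=P_nV_{\bthe,a},\qquad L(\bthe,a)=PV_{\bthe,a}.$$
The estimator $\wbthe$ of $\bthe_0=(\bbe_0,\eta_0)$ is a minimizer of $L_n(\cdot,\wkappa)$ over $\real^p\times\itM_n$. The preliminary estimator $\wkappa$ may be computed from the same sample.

The approximation error of the sieve is
$$b_n=\min_{g\in\itM_n}\|g-\eta_0\|_\infty .$$
We fix a spline $g_n$ attaining it and put $\bthe_n=(\bbe_0,g_n)$. Since $B_j\ge0$ vanishes outside $[\tau_j,\tau_{j+\ell}]$, the choice $\lambda_j=\eta_0(\tau_j)$ shows that $b_n\le \ell\,h_n\|\eta_0'\|_\infty$ for differentiable $\eta_0$.

\section{Consistency}\label{consistency}

Throughout, $\itV$ is a fixed neighbourhood of $\kappa_0$, and $N$ denotes covering numbers. The bracketing number $\Nb(\epsilon,\itD)$ is the least number of pairs of measurable functions $l\le u$, with $\|u-l\|_{L_2(P)}\le\epsilon$, such that each $f\in\itD$ lies between the members of some pair. Given a norm $\|\cdot\|_\itF$ on the continuous functions, let $\pi^2(\bthe,\bthe_0)=\|\bbe-\bbe_0\|^2+\|g-\eta_0\|_\itF^2$. The assumptions are those of Boente \etal\ (2018), and we keep their labels.

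\subsection{Consistency results}

\begin{itemize}
\item[\textbf{C0.}] $\wkappa\convpp\kappa_0$.
\item[\textbf{C1.}] Both $\rho$ and $w$ are bounded and non--negative, and $\rho$ is continuous. The maps $a\mapsto L(\bthe,a)$, for $\bthe\in\real^p\times\itM_n$ and $n\ge1$, are equicontinuous on $\overline{\itV}$.
\item[\textbf{C2.}] For an integer $r\ge1$, the non--decreasing function $\eta_0$ has a Lipschitz derivative of order $r$.
\item[\textbf{C3.}] $h_n=O(n^{-\nu})$ for some $0<\nu<1/2$, and every knot spacing is at least a fixed positive multiple of $h_n$.
\item[\textbf{C4.}] For $0<\epsilon<1$, the class $\itF_n=\{V_{\bthe,a}:\bthe\in\real^p\times\itM_n,\ a\in\itV\}$ satisfies $\log N(\epsilon,\itF_n,L_1(P_n))=O_\prob(1)\,k_n\log(1/\epsilon)$.
\end{itemize}

Note that \textbf{C2} and \textbf{C3} give $b_n\to0$. Consistency is a hypothesis of the rate theorem, so the next result, Theorem 3.1 of Boente \etal\ (2018), is not used later. We include it, with a proof along standard lines, so that both of their theorems are covered.

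\begin{theorem}\label{thm:cons}
Suppose that \textbf{C0} to \textbf{C4} hold and $k_n=O(n^\nu)$. Suppose also that, for each $\epsilon>0$, the infimum of $L(\bthe,\kappa_0)$ over the pairs $\bthe=(\bbe,g)$ with $g$ continuous and non--decreasing and $\pi(\bthe,\bthe_0)>\epsilon$ exceeds $L(\bthe_0,\kappa_0)$. Then $\pi(\wbthe,\bthe_0)\convpp0$.
\end{theorem}

\subsection{Convergence rates}

From here on, $\|\cdot\|_\itF$ is the $L^\wp$ norm under the law of $t$, for some $2\le\wp\le\infty$. Errors are measured by the prediction distance
$$\pi_\prob^2(\bthe_1,\bthe_2)=\esp\left\{w(\bx)\left[\bx\trasp(\bbe_1-\bbe_2)+g_1(t)-g_2(t)\right]^2\right\}.$$
Let $q_n=k_n+p+1$ and $\Theta_n=\{\bthe\in\real^p\times\itM_n:\pi(\bthe,\bthe_0)<\epsilon_0\}$. The following conditions are required for large $n$, with fixed positive constants $\epsilon_0$, $C_0$ and $C_2$. They persist when $\epsilon_0$ decreases, so a common $\epsilon_0$ costs no generality.

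\begin{itemize}
\item[\textbf{C5$^\star$.}] For all $g_0\in\itM_n$ and $0<\epsilon<c$, we have $\Nb(\epsilon,\itG_{n,c,g_0})\le C_2(c/\epsilon)^{q_n}$. Here $\itG_{n,c,g_0}$ consists of the functions $V_{\bthe,a}-V_{(\bbe_0,g_0),a}$ with $a\in\itV$, $\bthe\in\real^p\times\itM_n$, $\|\bbe-\bbe_0\|<\epsilon_0$ and $\pi_\prob(\bthe,(\bbe_0,g_0))\le c$.
\item[\textbf{C5$^{\star\star}$.}] For $0<\epsilon<1$, the class $\itF_n^\star=\{V_{\bthe,a}:\bthe\in\Theta_n,\ a\in\itV\}$ satisfies $\Nb(\epsilon,\itF_n^\star)\le C_2\,\epsilon^{-q_n}$.
\item[\textbf{C6.}] The loss $\rho(y,u,a)$ is twice continuously differentiable in $u$, and $\Psi=\partial\rho/\partial u$ and $\chi=\partial^2\rho/\partial u^2$ are bounded on $\real^2\times\itV$. For each $a\in\itV$, $\esp\{\Psi(y,\bx\trasp\bbe_0+\eta_0(t),a)\,|\,\bx,t\}=0$ almost surely.
\item[\textbf{C7.}] $\esp\, w(\bx)\|\bx\|^2<\infty$.
\item[\textbf{C8.}] $L(\bthe,a)-L(\bthe_0,a)\ge C_0\,\pi_\prob^2(\bthe,\bthe_0)$ for all $\bthe\in\Theta_n$ and $a\in\itV$.
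\end{itemize}

\begin{theorem}\label{thm:rate}
Suppose that \textbf{C0} to \textbf{C3} and \textbf{C6} to \textbf{C8} hold, that $k_n=O(n^\nu)$ and that $\pi(\wbthe,\bthe_0)\convpp0$. Then, with probability one,
\begin{itemize}
\item[a)] $\pi_\prob(\wbthe,\bthe_0)=O\big(b_n+\sqrt{k_n/n}\,\big)$ under \textbf{C5$^\star$};
\item[b)] $\pi_\prob(\wbthe,\bthe_0)=O\big(b_n+\sqrt{k_n\log n/n}\,\big)$ under \textbf{C5$^{\star\star}$}.
\end{itemize}
In particular, when
\begin{equation}\label{eq:approx}
b_n=O(n^{-r\nu}),
\end{equation}
we have $\gamma_n\,\pi_\prob(\wbthe,\bthe_0)=O(1)$ almost surely. Here $\gamma_n=n^{\min(r\nu,(1-\nu)/2)}$ in case a), while in case b) $\gamma_n$ is any positive sequence with $\gamma_n=O(n^{r\nu})$ and $\gamma_n\log\gamma_n=O(n^{(1-\nu)/2})$.
\end{theorem}

\begin{remark}
The last assertion, with $O_\prob(1)$ in place of the almost sure bound, is the conclusion of Theorem 3.2 in Boente \etal\ (2018). For $\nu=1/(2r+1)$, case a) gives their optimal rate $n^{r/(2r+1)}$. Their restriction $1/(2r+2)<\nu<1/(2r)$ is not needed. Assumption \textbf{C0} is not listed in their statement, but it is used in their proof. The quantifiers in the entropy conditions are also those used there: $C_2$ is free of $c$ in \textbf{C5$^\star$}, and \textbf{C5$^{\star\star}$} concerns one fixed radius.
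\end{remark}

Boente \etal\ (2018) take $\ell\ge r+2$ and refer to Lemma A1 of Lu \etal\ (2007) for \eqref{eq:approx}. However, de Boor and Daniel (1974) showed that sign constraints on $B$--spline coefficients can limit the order of approximation. We therefore examine \eqref{eq:approx} directly. Part b) below carries their phenomenon over to the present model.

\begin{proposition}\label{prop:approx}
Let $\ell\ge r+2$.
\begin{itemize}
\item[a)] Under \textbf{C2} and \textbf{C3}, the bound \eqref{eq:approx} holds if $r\le3$. It holds for every $r$ if $\min_{[0,1]}\eta_0'>0$.
\item[b)] Let $r\ge4$ and $\nu=1/(2r+1)$. There are a model, a loss and knots satisfying the hypotheses of Theorem \ref{thm:rate}b) such that, for some $C>0$ and all large $n$, $\pi_\prob(\bthe,\bthe_0)\ge Cn^{-7\nu/2}$ for every $\bthe\in\real^p\times\itM_n$.
\end{itemize}
\end{proposition}

\begin{remark}
In the example of part b), the original statement allows $\gamma_n=n^{r\nu}/\log n$, and yet $\gamma_n\pi_\prob(\wbthe,\bthe_0)\to\infty$. Read literally, that statement is thus false for $r\ge4$. We recover it with no further condition for $r\le3$, and for all $r$ whenever the bound \eqref{eq:approx} on which its proof relies is true. Parts a) and b) of Theorem \ref{thm:rate} hold in every case.
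\end{remark}

\section{Final comments}\label{comments}

The two entropy conditions are handled by one argument and enter only through the value of a number $\delta_n$. No rate is required from $\wkappa$, and no smoothness of $\rho$ in $a$ beyond \textbf{C1}. This matters when comparing with other approaches. For known $\kappa_0$, symmetrization and the contraction principle would reduce the problem to a linear class. That reduction does not give uniformity in $a$, for which the hypotheses offer only the bracketing bounds. Lemma \ref{lem:chain} uses these bounds directly.

\appendix
\numberwithin{equation}{section}

\section{Appendix: Proofs of the theorems}

Multiplying $\rho$ by a constant in $(0,1]$ leaves $\wbthe$ unchanged and preserves the assumptions, with a different $C_0$. We may thus suppose that $0\le V_{\bthe,a}\le1$ and, under \textbf{C6}, that $\Psi^2\|w\|_\infty\le1$ and $|\chi|\le2$ on $\real^2\times\itV$.

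\subsection{Proof of Theorem \ref{thm:cons}}

Let $A_n=\sup_{f\in\itF_n}|(P_n-P)f|$, which is measurable because $\rho$ is continuous. By symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1), $\esp A_n\le2\,\esp\sup_{f\in\itF_n}|n^{-1}\sum_i\sigma_if(y_i,\bx_i,t_i)|$, with independent random signs $\sigma_i$. For $M$ functions with values in $[0,1]$, Hoeffding's lemma bounds the expected maximum of such averages by $\sqrt{2\log(2M)/n}$. Passing to an $\epsilon$--net, conditionally on the sample, we get
$$\esp A_n\le2\epsilon+2\,\esp\min\left\{1,\sqrt{2\log\{2N(\epsilon,\itF_n,L_1(P_n))\}/n}\right\}.$$
Hence $\esp A_n\to0$, by \textbf{C4} and $k_n/n\to0$. Changing one observation changes $A_n$ by at most $1/n$, so the inequality of McDiarmid (1989) gives $\prob(A_n>\esp A_n+\epsilon)\le e^{-2n\epsilon^2}$. Therefore $A_n\convpp0$.

By \textbf{C0} and \textbf{C1}, also $A_n'=\sup_{\bthe\in\real^p\times\itM_n}|L(\bthe,\wkappa)-L(\bthe,\kappa_0)|\convpp0$. Once $\wkappa\in\itV$, the inequality $L_n(\wbthe,\wkappa)\le L_n(\bthe_n,\wkappa)$ yields
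$$L(\wbthe,\kappa_0)\le L(\bthe_n,\kappa_0)+2A_n+2A_n'.$$
Since $b_n\to0$, dominated convergence gives $L(\bthe_n,\kappa_0)\to L(\bthe_0,\kappa_0)$. The separation hypothesis now forces $\pi(\wbthe,\bthe_0)\convpp0$. \qed

\subsection{Chaining from below}\label{sec:lemma}

\begin{lemma}\label{lem:chain}
Let $n^{-1/2}\le\delta\le c$, and let $\itD$ be a class of measurable functions with $f\ge-1$ and $Pf^2\le c^2$ for all $f\in\itD$. Suppose that
\begin{equation}\label{eq:entropy}
\log\Nb(2^{-j}c,\itD)\le j\,n\delta^2\qquad\text{for all integers } j\ge1.
\end{equation}
Then, outside an event of probability at most $e^{-n\delta^2}$, we have $(P-P_n)f\le32\,c\,\delta$ for all $f\in\itD$.
\end{lemma}

\begin{proof}
Let $s,v>0$, and let $Z$ be a function with $PZ^2\le s^2$ and $Z\ge-s/v$. Put $\lambda=v/s$. As $e^{-z}\le1-z+z^2$ for $z\ge-1$, we have $Pe^{-\lambda Z}\le\exp(-\lambda PZ+v^2)$. Markov's inequality, applied to $\exp\{n\lambda(P-P_n)Z\}$, gives
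\begin{equation}\label{eq:tail}
\prob\left\{(P-P_n)Z>2sv\right\}\le e^{-nv^2}.
\end{equation}
When $Z\ge0$, this holds for every $v>0$.

For each $j\ge1$, fix a cover by brackets as in \eqref{eq:entropy}. Given $f\in\itD$, let $l_j$ be the lower end of a bracket of the $j$--th cover that contains $f$, and set
$$f_0=0,\qquad f_j=\max(-1,l_1,\dots,l_j),\qquad Z_j=f_j-f_{j-1}\qquad(j\ge1).$$
Then $l_j\le f_j\le f$ for $j\ge1$, and $\|f-f_j\|_{L_2(P)}\le2^{-j}c$ for $j\ge0$. Consequently,
$$\|Z_j\|_{L_2(P)}\le2^{2-j}c,\qquad Z_1\ge-1\ge-c/\delta,\qquad Z_j\ge0\ \text{ for } j\ge2.$$
So \eqref{eq:tail} applies to every $Z_j$, with $s=2^{2-j}c$ and $v=2j\delta$. As $f$ varies, $Z_j$ ranges over at most $e^{(1+\dots+j)n\delta^2}\le e^{j^2n\delta^2}$ functions. Hence, outside an event of probability at most $\sum_{j\ge1}e^{-3j^2n\delta^2}\le e^{-n\delta^2}$, we have $(P-P_n)Z_j\le16\,j2^{-j}c\,\delta$ for all $f$ and $j$. In that case, since $f-f_J\ge0$ and $\sum_{j\ge1}j2^{-j}=2$,
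$$(P-P_n)f\le\sum_{j=1}^J(P-P_n)Z_j+P(f-f_J)\le32\,c\,\delta+2^{-J}c$$
for every $J\ge1$. Let $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:proofrate}

Take $n$ large, so that $\bthe_n\in\Theta_n$, and define
$$\itD_{n,c}=\left\{V_{\bthe,a}-V_{\bthe_n,a}:\ \bthe\in\Theta_n,\ a\in\itV,\ \pi_\prob(\bthe,\bthe_n)\le c\right\}.$$
Each $f\in\itD_{n,c}$ satisfies $f\ge-1$ and, by the mean value theorem, $Pf^2\le c^2$. The class $\itD_{n,c}$ is contained both in $\itG_{n,c,g_n}$ and in $\itF_n^\star-\itF_n^\star$. Thus $\Nb(2^{-j}c,\itD_{n,c})$ is at most $C_2\,2^{jq_n}$ in case a), and at most $C_2^2\,(2^{j+1}/c)^{2q_n}$ in case b) if $c\le1$. For a large enough constant $A\ge1$, condition \eqref{eq:entropy} therefore holds for all $c\in[n^{-1/2},1]$ with $\delta=\delta_n$, where
$$n\delta_n^2=A\,k_n\quad\text{in case a)},\qquad n\delta_n^2=A\,k_n\log n\quad\text{in case b)}.$$

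Apply Lemma \ref{lem:chain} to each positive multiple $c\le1$ of $\delta_n$. There are at most $\sqrt n$ of them, and $\sum_n\sqrt n\,e^{-n\delta_n^2}<\infty$ because $k_n\ge1/h_n$ and $h_n=O(n^{-\nu})$. By the Borel--Cantelli lemma, almost surely for all large $n$, the bound of the lemma holds for all these radii at once.

Write $\Delta_n=\pi_\prob(\wbthe,\bthe_0)$ and $e_n=\pi_\prob(\bthe_n,\bthe_0)\le\|w\|_\infty^{1/2}b_n$. By \textbf{C7} and $\wp\ge2$, $\Delta_n$ is at most a constant times $\pi(\wbthe,\bthe_0)$, so $\Delta_n+e_n+\delta_n\convpp0$. Let $c$ be the first multiple of $\delta_n$ that exceeds $\Delta_n+e_n$. Almost surely, for large $n$, we have $c\le1$, $\wbthe\in\Theta_n$ and $\wkappa\in\itV$. Then $\widehat f=V_{\wbthe,\wkappa}-V_{\bthe_n,\wkappa}$ belongs to $\itD_{n,c}$, and $P_n\widehat f\le0$ by the definition of $\wbthe$.

By \textbf{C6}, a second order Taylor expansion gives $L(\bthe_n,a)-L(\bthe_0,a)\le e_n^2$ for all $a\in\itV$. Combining this with \textbf{C8}, we obtain
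$$C_0\Delta_n^2-e_n^2\ \le\ P\widehat f\ \le\ (P-P_n)\widehat f\ \le\ 32\,\delta_n(\Delta_n+e_n+\delta_n).$$
Either $\Delta_n\le e_n+\delta_n$, or division by $\Delta_n$ gives $C_0\Delta_n\le e_n+64\,\delta_n$. This proves a) and b).

The last assertion follows from $k_n=O(n^\nu)$, once we note that $\gamma_n\log\gamma_n=O(n^{(1-\nu)/2})$ implies $\gamma_n=O(n^{(1-\nu)/2}/\log n)$. \qed

\section{Appendix: The approximation error}

Write $h=h_n$, $m=\ell-1$ and $\psi=\eta_0'\ge0$. For $2\le j\le k_n$, let $\widetilde B_j$ be the $B$--spline of order $m$ with support $I_j=[\tau_j,\tau_{j+m}]$, and let $\xi_j=(\tau_{j+1}+\dots+\tau_{j+m-1})/(m-1)$. Denote by $\alpha_j(S)$ the coefficient of $\widetilde B_j$ in a spline $S$ of order $m$. We use the following standard facts (de Boor, 2001, Chapters IX to XI).
\begin{itemize}
\item[\textbf{S1.}] $\widetilde B_j\ge0$, $\sum_j\widetilde B_j=1$ and $\int\widetilde B_j=|I_j|/m\le h$. If $S$ is affine, $\alpha_j(S)=S(\xi_j)$.
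\item[\textbf{S2.}] $(\sum_j\lambda_jB_j)'=\sum_{j\ge2}m|I_j|^{-1}(\lambda_j-\lambda_{j-1})\widetilde B_j$. Thus $\itM_n$ consists of the primitives of the splines of order $m$ with non--negative coefficients.
\item[\textbf{S3.}] $|\alpha_j(S)|\le D_m\max_{I_j}|S|$, where $D_m$ depends only on the order.
\item[\textbf{S4.}] If $m\ge3$, $S$ is a quadratic polynomial and $\tau_j,\dots,\tau_{j+m}$ have constant spacing $h$, then $\alpha_j(S)=S(\xi_j)-mh^2S''/24$. This is a case of Marsden's identity.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:approx}a)}

Let $T_z$ be the Taylor polynomial of $\psi$ of degree $r-1$ at $z$, and put $a_j=\alpha_j(T_{\xi_j})$. For $t\in I_j$, \textbf{C2} and \textbf{S3} give $a_j-\alpha_j(T_t)=O(h^r)$, uniformly in $j$ and $t$. Since $\psi(t)=\sum_j\alpha_j(T_t)\widetilde B_j(t)$, it follows that $\|\psi-\sum_ja_j\widetilde B_j\|_\infty=O(h^r)$. Replacing the negative $a_j$ by zero and integrating, we get
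$$b_n\le O(h^r)+h\sum_{j:\,a_j<0}|a_j|.$$
If $r\le2$, then $a_j=\psi(\xi_j)\ge0$. If $\min\psi>0$, then $a_j=\psi(\xi_j)+O(h)>0$ for large $n$. In both cases the sum is empty.

It remains to treat $r=3$. By \textbf{S1} and \textbf{S3}, $a_j\ge\psi(\xi_j)-Kh^2|\psi''(\xi_j)|$, with $K=D_mm^2/2$. So, when $a_j<0$, both $|a_j|$ and $\psi(\xi_j)$ are at most $Kh^2|\psi''(\xi_j)|$. It suffices to show that the sum of $|\psi''|$ over $\Xi=\{\xi_j:a_j<0\}$ is bounded.

By \textbf{C3}, consecutive $\xi_j$ are at least a fixed multiple of $h$ apart. Hence $\Xi$ splits into a bounded number of subsets whose points are at least $2\sqrt K\,h$ apart. Let $z_1<z_2<z_3$ be consecutive points of one subset, and let $M=\max_{[z_1,z_3]}|\psi''|$. The three values $\psi(z_i)$ lie in $[0,Kh^2M]$, so their second divided difference is at most
$$\frac{Kh^2M}{(z_2-z_1)(z_3-z_2)}\le\frac M4$$
in absolute value. Thus $|\psi''|\le M/2$ somewhere in $[z_1,z_3]$. If $\Lambda$ is the Lipschitz constant of $\psi''$, this gives $|\psi''(z_1)|\le M\le2\Lambda(z_3-z_1)$. The sum of $|\psi''|$ over the subset is therefore at most $4\Lambda+2\|\psi''\|_\infty$. \qed

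\subsection{Proof of Proposition \ref{prop:approx}b)}

Let $p=1$, let $x$ be a symmetric random sign and let $t$ be uniform on $[0,1]$ and independent of $x$. Take Bernoulli responses following \eqref{eq:model}, with $H(u)=1/(1+e^{-u})$, $\beta_0=0$ and $\eta_0(t)=(t-1/2)^3$. Use equally spaced knots with $1/h=\lceil n^\nu\rceil$, and set $w\equiv1$, $\wp=\infty$ and $\wkappa=\kappa_0$. The loss is $\rho(y,u,a)=s\{\bar y-H(u)\}^2$, where $\bar y$ is the point of $[0,1]$ nearest to $y$ and $s>0$ is chosen below.

We use the Markov brothers' inequality: on an interval of length $h$, a polynomial $Q$ of degree less than $\ell$ satisfies $\max|Q'|\le2\ell^2h^{-1}\max|Q|$. As a consequence,
\begin{equation}\label{eq:poly}
|Q|\ge\tfrac12\max|Q|\quad\text{on a subinterval of length } h/(4\ell^2).
\end{equation}

\textsl{The lower bound.} For large $n$, choose $j$ with $|\xi_j-1/2|\le h/2$. As $m\ge5$, \textbf{S4} gives $\alpha_j(\psi)\le(3-m)h^2/4\le-h^2/2$. For any $g\in\itM_n$, \textbf{S2} and \textbf{S3} then imply $\|g'-\psi\|_\infty\ge h^2/(2D_m)$. Since $g-\eta_0$ is a polynomial between knots, $\|g-\eta_0\|_\infty\ge h^3/(4\ell^2D_m)$. By \eqref{eq:poly}, $\pi_\prob^2(\bthe,\bthe_0)=\beta^2+\int(g-\eta_0)^2$ is at least a positive constant times $h^7$.

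\textsl{The assumptions.} Conditions \textbf{C0} to \textbf{C3}, \textbf{C6} and \textbf{C7} are immediate. Moreover,
\begin{equation}\label{eq:excess}
L(\bthe,a)-L(\bthe_0,a)=s\,\esp\left\{H(x\beta+g(t))-H(\eta_0(t))\right\}^2.
\end{equation}
This gives Fisher--consistency, and also \textbf{C8} with $\epsilon_0=1$, because $H'$ is bounded away from zero on compact sets. On $\Theta_n$, the coordinates $\beta,\lambda_1,\dots,\lambda_{k_n}$ lie in a fixed interval $[-R,R]$, by \textbf{S3} for order $\ell$. As a function of these coordinates, $V_{\bthe,a}$ is $s$--Lipschitz for the maximum norm. With $s=1/(4R)$, a partition into cubes of side at most $\epsilon/s$ gives $\Nb(\epsilon,\itF_n^\star)\le\lceil1/(2\epsilon)\rceil^{k_n+1}\le\epsilon^{-q_n}$ for $0<\epsilon<1$. This is \textbf{C5$^{\star\star}$}.

\textsl{Consistency.} For each $y\in\{0,1\}$, the loss is monotone in $x\beta+g(t)$, which ranges in a linear space of dimension $k_n+1$. The sets $\{f>v\}$, for $f\in\itF_n$ and $v\in\real$, thus form a class of VC dimension $d_n=O(k_n)$. By the inequality of Vapnik and Chervonenkis (Devroye \etal, 1996, Chapters 12 and 13), $|P_n-P|$ exceeds $\epsilon$ on some such set with probability at most $8(n+1)^{d_n}e^{-n\epsilon^2/32}$. Integrating over $v\in[0,s]$ and using $\nu<1/3$, we find that almost surely
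$$\sup_{f\in\itF_n}|(P_n-P)f|=O\big(\sqrt{k_n\log n/n}\,\big)=o(h).$$
Since $b_n^2=O(h^2)$, the quantity \eqref{eq:excess} is then $o(h)$ uniformly on the set of $\bthe\in\real\times\itM_n$ with $L_n(\bthe,\kappa_0)\le L_n(\bthe_n,\kappa_0)$. On the other hand, if $\pi(\bthe,\bthe_0)\ge\epsilon$, then $\max_t|x\beta+g(t)-\eta_0(t)|\ge\epsilon$ for one of the two values of $x$. By \eqref{eq:poly}, the quantity \eqref{eq:excess} is then at least $C_\epsilon h$, with $C_\epsilon>0$. So, for every $\epsilon>0$, the set above eventually lies in $\{\pi(\bthe,\bthe_0)<\epsilon\}$. In particular it is compact, the minimizer $\wbthe$ exists, and $\pi(\wbthe,\bthe_0)\convpp0$. \qed

\section*{References}
\small
\begin{description}
\item Bass, R. (1985). Law of the iterated logarithm for set--indexed partial sum processes with finite variance. \textsl{Z. Wahrsch. Verw. Gebiete}, \textbf{70}, 591--608.

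\item Boente, G. and Mart\'{\i}nez, A. (2021). A robust spline approach in partially linear additive models. arXiv:2107.12987.

\item Boente, G., Rodriguez, D. and Vena, P. (2018). Robust estimators in a generalized partly linear regression model under monotony constraints. arXiv:1802.07998. A later version appeared in \textsl{TEST}, \textbf{29}; all our comments refer to the arXiv text.

\item de Boor, C. (2001). \textsl{A Practical Guide to Splines}, revised edition. Springer, New York.

\item de Boor, C. and Daniel, J. (1974). Splines with nonnegative $B$--spline coefficients. \textsl{Math. Comp.}, \textbf{28}, 565--568.

\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \textsl{A Probabilistic Theory of Pattern Recognition}. Springer, New York.

\item Du, J., Sun, Z. and Xie, T. (2013). $M$--estimation for the partially linear regression model under monotonic constraints. \textsl{Statist. Probab. Letters}, \textbf{83}, 1353--1363.

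\item Lu, M. (2010). Spline--based sieve maximum likelihood estimation in the partly linear model under monotonicity constraints. \textsl{J. Multivar. Anal.}, \textbf{101}, 2528--2542.

\item Lu, M., Zhang, Y. and Huang, J. (2007). Estimation of the mean function with panel count data using monotone polynomial splines. \textsl{Biometrika}, \textbf{94}, 705--718.

\item Maurer, A. (2003). A bound on the deviation probability for sums of non--negative random variables. \textsl{J. Inequal. Pure Appl. Math.}, \textbf{4}, Article 15.

\item McDiarmid, C. (1989). On the method of bounded differences. In \textsl{Surveys in Combinatorics}, 148--188. Cambridge University Press.

\item Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \textsl{Ann. Probab.}, \textbf{15}, 897--919.

\item Pollard, D. (2002). Maximal inequalities via bracketing with adaptive truncation. \textsl{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{38}, 1039--1052.

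\item Shen, X. and Wong, W. H. (1994). Convergence rate of sieve estimates. \textsl{Ann. Statist.}, \textbf{22}, 580--615.

\item van de Geer, S. and Lederer, J. (2013). The Bernstein--Orlicz norm and deviation inequalities. \textsl{Probab. Theory Related Fields}, \textbf{157}, 225--250.

\item van der Laan, L. (2026). A researcher's guide to empirical risk minimization. arXiv:2602.21501.

\item van der Vaart, A. and Wellner, J. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer, New York.
\end{description}

\end{document}
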